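\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{\LARGE \bf The Price of Unknown Uncertainty Bounds\\
in Digital Robust Control of Robotic Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust feedback linearization of a manipulator requires a bound $\alpha<1$ on the relative inertia error and a bound $D$ on the acceleration caused by model mismatch and disturbances. We determine how much accuracy is lost when these bounds are unknown. We consider deterministic controllers with sampling period $h$, exact state samples and no torque limits. Let $N$ be the number of joints and $\kappa=1/(1-\alpha)$. Among the controllers that are not given $D$ and that keep the error below $GDh^2$ when the inertia model is exact, the least worst-case error is
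$$
\Big(\tfrac12+o(1)\Big)\max\Big\{\frac{\ln\kappa}{\ln G},\frac{N\ln\kappa}{2\ln\ln\kappa}\Big\}^2Dh^2
$$
as $G,\kappa\to\infty$ with $N$ fixed. Consequently, not knowing the two bounds costs a factor of order $(\ln\ln\kappa)^2$. In contrast, for $N\ge2$, adapting one scalar robust gain leaves a worst-case error of order at least $\sqrt\kappa\,Dh^2$. The formula is proved for constant inertia at every $h$. Its upper bound extends to nonlinear manipulators for sufficiently small $h$, also with nonsymmetric or indefinite learned inertia matrices.
\end{abstract}

\section{Introduction}

Feedback linearization makes a manipulator follow a trajectory by cancelling its dynamics with a model. Since the model is never exact, the classical design adds a robust term \cite{spong}, \cite[Sec.~8.5.3]{siciliano}. Its gain is computed from a bound $\alpha<1$ on the relative error of the inertia matrix and from a bound $D$ on the acceleration produced by the mismatch. For a model learned from data, neither number is available. Abdelwahab, Giacomuzzo, Dalla Libera and Carli \cite{source} therefore raise the gain whenever a Lyapunov function fails to decrease. In their simulations this performs about as well as the design that knows the bounds.

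In this paper we study the question behind that observation: \emph{how much accuracy must be lost when the bounds are unknown?} In continuous time nothing is lost, since funnel and barrier controllers enforce any prescribed accuracy without such bounds \cite{funnel,barrier}. This is no longer so under sampling \cite{revised}, and sampled funnel designs use bounds on the plant to select their gain and period \cite[Ch.~5]{dennstaedt}. We therefore pose the question for digital controllers with sampling period $h$. Controllers are deterministic, receive exact samples of position and velocity, and have no torque limits.

The main contribution is an asymptotically exact answer. Let $\kappa=1/(1-\alpha)$. Require that the error be at most $GDh^2$, for every $D$ above a fixed floor, when the inertia model happens to be exact. For a fixed number $N$ of joints and $G,\kappa\to\infty$, the best possible guarantee under inertia error $\alpha$ is $\Gamma^*Dh^2$, where
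\begin{equation}\label{eq:main}
\Gamma^*=\Big(\tfrac12+o(1)\Big)\max\Big\{\frac{\ln\kappa}{\ln G},\frac{N\ln\kappa}{2\ln\ln\kappa}\Big\}^2 .
\end{equation}
Theorem~\ref{thm:main} proves this for constant inertia. Theorem~\ref{thm:robot} extends the upper bound to nonlinear manipulators for small $h$. In units of $Dh^2$, and as $\alpha\to1$, we obtain the following comparison.
\begin{itemize}
\item If $\alpha$ and $D$ are known, the optimal worst-case error is $(\frac18+o(1))(N\ln\kappa/\ln\ln\kappa)^2$.
\item No single controller stays within a constant factor of this value for all $\alpha$ and $D$. The best growth that a single controller can have is of order $\ln^2\kappa$. For large $G$, its optimal coefficient does not depend on $N$ to leading order.
\item For $N\ge2$, a PD loop with one adaptive scalar gain, such as a sampled version of \cite{source}, has error at least $\sqrt\kappa/70$, whatever the adaptation law.
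\end{itemize}
The reason for the gap is that a weak response to the input looks the same as a strong response cancelled by a disturbance. The controller has to increase its inputs gradually, and the error grows meanwhile. The overshoot tolerated with an exact model limits how fast the size of the inputs can grow, which gives the first term in \eqref{eq:main}. The overshoot tolerated with a poor model limits how fast the volume they span can grow, which gives the second. Our controller meets both limits at once.

The closest earlier results are of two kinds. Optimal sampled accuracy for perturbed integrators is studied in \cite{seeber,zapf}, where the uncertainty is additive. In minimax adaptive control, Ho \cite{ho} finds the exact peak for a scalar plant with an unknown pole, a known input gain and a unit disturbance bound. Rantzer \cite{rantzer1,rantzer2} solves quadratic problems with an uncertain input matrix, and Chen and Hazan \cite{chen} prove an exponential start-up cost for general linear systems. Ultimate, rather than peak, performance under bounded disturbances goes back to work such as \cite{sokolov}. To our knowledge, none of these determines the cost of not knowing the uncertainty bounds.

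We borrow several ideas: probing under fast sampling \cite{miller}, geometrically growing probes \cite{chen}, bases of maximal determinant \cite{spanner} and resisting oracles \cite{nemirovski}. Raising a gain when a test fails is the principle of \cite{source}. The gap that we find is analogous to the price of adaptation in statistics \cite{lepski}, and \eqref{eq:main} is a consistency--robustness trade-off in the sense of \cite{lykouris}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:control} presents and analyzes the controller. Section~\ref{sec:price} proves the lower bounds and \eqref{eq:main}. Section~\ref{sec:black} treats nonlinear manipulators with black-box models, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:problem}

Consider the manipulator
\begin{equation}\label{eq:plant}
M(q)\ddot q+n(q,\dot q)=\tau+d(t),\qquad q\in\mathbb R^N,
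\end{equation}
where $M$ is symmetric positive definite, $n$ collects the Coriolis and gravity terms, and $d$ is a disturbance. A model $\widehat M,\widehat n$ is given. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\ee_1,\dots,\ee_N$ for the canonical basis.

Let $q_d$ be the desired trajectory and $K_P,K_D$ symmetric positive definite gains. Ideal feedback linearization would produce the motion $r=q_d-e_0$, where
$$
\ddot e_0+K_D\dot e_0+K_Pe_0=0,
$$
with $r(0)=q(0)$ and $\dot r(0)=\dot q(0)$. The controller can compute $r$, and $r-q_d$ decays exponentially. We measure performance by $\|q-r\|$ at all times, including those between samples. On $[kh,(k+1)h)$ we apply
\begin{equation}\label{eq:torque}
\tau=\widehat M(q_k)\big(\ddot r(kh)+w_k\big)+\widehat n(q_k,\dot q_k),
\end{equation}
where $q_k=q(kh)$, $\dot q_k=\dot q(kh)$, and $w_k$ is the robust term to be designed.

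Put $x=(q-r)/h^2$ and measure time in sampling periods. Suppose first that $M$ is constant, $\widehat M=I$, $n=\widehat n=0$ and $r=0$. Then, for every $h$,
\begin{equation}\label{eq:loop}
\ddot x(t)=Bw_k+\delta(t),\qquad t\in[k,k+1),
\end{equation}
with $x(0)=\dot x(0)=0$, $B=M^{-1}\widehat M$ and $\delta=M^{-1}d$. Section~\ref{sec:black} reduces the general case to \eqref{eq:loop}. The classical assumption $\|I-B\|\le\alpha<1$ implies
\begin{equation}\label{eq:B}
\|B\|\le2,\qquad\|B^{-1}\|\le\kappa,
\end{equation}
with $\kappa=1/(1-\alpha)$.

Write $x_k=x(k)$ and $v_k=\dot x(k)$. A \emph{controller} $\cC$ is any deterministic rule that computes $w_k$ from $(x_j,v_j)_{j\le k}$. Let $\Gamma_\cC(\alpha)\in[0,\infty]$ be the least number such that
$$
\sup_{t\ge0}\|x(t)\|\le\Gamma_\cC(\alpha)\,D
$$
for all $D\ge1$, all measurable $\delta$ with $\|\delta(t)\|\le D$, and all symmetric $B$ with $\|I-B\|\le\alpha$. By scaling, the floor $1$ can be replaced by any positive number. Our aim is to compute
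$$
\Gamma^*(G,\alpha)=\inf\{\Gamma_\cC(\alpha):\Gamma_\cC(0)\le G\}.
$$
The benchmark is $\Gamma_{\rm known}(\alpha)$, the infimum over controllers of the worst-case value of $\sup_t\|x(t)\|$ when $\alpha$ is given and $D=1$. Note that $D$ bounds an acceleration. A separate bound on the torque $d$ would be further information, which the benchmark does not receive.

\section{Adaptive Robust Digital Feedback Linearization}\label{sec:control}

The design parameters are $\theta\in(0,1/20]$, a growth rate $\gamma\ge12N$, an initial gain $\rho_0>0$ and an integer $H\ge2$. Set
$$
L=200N/\theta,\qquad K=L^3,\qquad R=3(12\gamma)^N,
$$
and define
$$
V_k=\|x_k\|+\|v_k\|,\qquad y_k=v_{k+1}-v_k .
$$
The controller runs in cycles, each made of an identification stage and a regulation stage. Only the gain $\rho$, initially $\rho_0$, is passed from one cycle to the next.

\emph{Identification.} Suppose the stage began at sample $k_s$. At sample $k$ compute
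\begin{align*}
\Lambda_k&=\max\{K\rho,V_{k_s},\dots,V_k\},\\
\omega_k&=\max\Big\{\theta\Lambda_k,\ \gamma\max_{k_s\le j<k}\|w_j-y_j\|\Big\},
\end{align*}
where an empty maximum is zero. Form the list of the measured pairs $(w_j,y_j)$, $k_s\le j<k$, and of the $N$ virtual pairs $(\epsilon_k\ee_i,0)$, where $\epsilon_k=\theta\Lambda_k/(8NR)$. Select $N$ pairs whose first entries form a matrix $W_k$ with the largest $\Delta_k=|\det W_k|$. Let $Y_k$ be the matrix of their second entries. Define the norm $f_k(w)=\|W_k^{-1}w\|_\infty$, the set
\begin{align*}
\cA_k=\{W_kc:\ &\|c\|_\infty\le R,\ \|Y_kc\|\le\theta\Lambda_k,\\
&\|W_kc\|\le\omega_k\},
\end{align*}
and $F_k=\max_{\cA_k}f_k\le R$.

If $F_k<6$, regulation starts at this sample. Otherwise choose a probe $p_k\in\cA_k$ and apply
\begin{equation}\label{eq:probe}
w_k=p_k-2p_{k-1}+p_{k-2},
\end{equation}
where $p_{k_s-1}=p_{k_s-2}=0$. The probe is chosen so that
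\begin{equation}\label{eq:choice}
f_k(w_k)\ge\tfrac13F_k,\qquad\|w_k\|\ge\tfrac13\max_{p\in\cA_k}\|p\|.
\end{equation}
Such a choice exists. Since $\cA_k$ is symmetric, some available input $w'$ has $f_k(w')\ge F_k$, and some available input $w''$ has $\|w''\|\ge\max_{\cA_k}\|p\|$. If neither satisfies \eqref{eq:choice}, their midpoint does, and it is available by convexity. Ties are broken by any fixed rule.

\emph{Regulation.} Suppose the stage starts at $k_r$, and freeze $W,Y,\Lambda$ at their values there. Apply the deadbeat law
\begin{equation}\label{eq:deadbeat}
w_k=-WY^{-1}\big(x_k+\tfrac32v_k\big).
\end{equation}
A \emph{violation} occurs at $k=k_r+1$ if $V_k>3\Lambda$, and at $k\ge k_r+2$ if $V_k>L\rho$. At a violation, $\rho$ is doubled and a new cycle starts immediately. If there is none, a new cycle starts at $k_r+H$.

We analyze this controller under the following assumption.

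\begin{assumption}\label{ass:loop}
Equation \eqref{eq:loop} holds with $\|\delta\|\le D$ and $D\ge\rho_0$. The matrix $B$ is constant during each cycle and satisfies \eqref{eq:B} for some $\kappa\ge1$. It need not be symmetric.
\end{assumption}

In particular $\|y_j-Bw_j\|\le D$. We begin with the regulation stage.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass:loop}, the law \eqref{eq:deadbeat} is well defined. Every regulation stage ends with $V_k\le LD$, and a violation occurs only if $\rho<D$. During the stage,
$$
\|x(t)\|\le\Lambda+LD,\qquad\|Bw_k\|\le5\Lambda+LD,
$$
and $\|x(t)\|\le(1+\theta)D$ once $t\ge k_r+4$.
\end{lemma}
\begin{proof}
Let $\omega=\omega_{k_r}$ and $\|c\|_\infty=6$. Since $F_{k_r}<6$, either $\|Yc\|>\theta\Lambda$ or $\|Wc\|>\omega$. The columns of $W-Y$ have norm at most $\omega/\gamma$, so in the second case $\|Yc\|>\omega/2\ge\theta\Lambda/2$. Hence $Y$ is invertible, with $\|Y^{-1}\|\le12\sqrt N/(\theta\Lambda)$. No selected pair is then virtual, and $\|BW-Y\|\le\sqrt ND$. Therefore
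\begin{equation}\label{eq:eff}
\ddot x=-x_k-\tfrac32v_k+\delta',\quad
\|\delta'\|\le D\Big(1+\frac{18NV_k}{\theta\Lambda}\Big).
\end{equation}
The law is applied only when $V_k\le3\Lambda$, so $\|\delta'\|\le LD/3$. From $k_r+2$ on it is applied only when $V_k\le L\rho\le\Lambda/L^2$, so $\|\delta'\|\le(1+\theta)D$.

For $\delta'=0$ and initial state $(x,v)$, the positions in the first and second period are, for $t\in[0,1]$,
$$
x\big(1-\tfrac{t^2}2\big)+v\big(t-\tfrac{3t^2}4\big),\qquad
\big(\tfrac x2+\tfrac v4\big)(1-t)^2 .
$$
The state is $(x/2+v/4,-x-v/2)$ after one period and zero after two. One period of a disturbance bounded by $D'$ adds at most $D'/2$ to the position and $D'$ to the velocity. Thus only the last three periods of $\delta'$ affect $x(k+t)$, and they contribute at most
$$
D'\Big[\tfrac{t^2}2+\big(\tfrac12+t-t^2\big)+\tfrac{(1-t)^2}2\Big]=D'.
$$
Likewise, $\delta'$ contributes at most $2D'$ to a sampled velocity. Together with \eqref{eq:eff}, this gives the bounds on $x$ and $Bw_k$, and $V_k\le LD$ for $k\ge k_r+2$.

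Finally, $V_{k_r+1}\le\frac32\Lambda+\frac12LD$, so $V_{k_r+1}>3\Lambda$ also forces $V_{k_r+1}\le LD$. At any violation we therefore have $L\rho<V_k\le LD$.
\end{proof}

By Lemma~\ref{lem:reg}, every cycle starts with $V_{k_s}\le LD$ and $\rho\le2D$.

We turn to identification. By Cramer's rule, $f_k\le1$ on the inputs in the list. Since the virtual inputs never shrink, every probing sample gives
\begin{equation}\label{eq:det}
\Delta_{k+1}\ge f_k(w_k)\Delta_k\ge\tfrac13F_k\Delta_k\ge2\Delta_k .
\end{equation}
The columns of $BW_k-Y_k$ have norm at most $\max\{D,2\epsilon_k\}$. Hence, for $\|c\|_\infty\le R$,
\begin{equation}\label{eq:pred}
\|BW_kc-Y_kc\|\le\max\{NRD,\theta\Lambda_k/4\}.
\end{equation}
It follows that
\begin{equation}\label{eq:size}
\|Bp_k\|\le2\theta\Lambda_k+AD,\quad\|Bw_k\|\le8\theta\Lambda_k+4AD,
\end{equation}
with $A=NR$. If $B=I$, then $\|p_k\|\le\omega_k\le\theta\Lambda_k+\gamma D$, so \eqref{eq:size} also holds with $A=\gamma$. We treat together the \emph{general case} $A=NR$ and the \emph{exact case} $B=I$, $\kappa=1$, $A=\gamma$. Put
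$$
\nu=\frac{\ln\kappa}{\ln(\gamma/6)},\qquad J=\frac{4A}\theta+3K .
$$
The next lemma is the key step. It bounds how long identification can continue once the error is large compared with $D$.

\begin{lemma}\label{lem:time}
Let Assumption~\ref{ass:loop} hold. Let $k$ be a sample of an identification stage, or the sample at which it ends, with $\lambda=\Lambda_k/D\ge J$. Let $k_0$ be the first sample of the cycle with $\Lambda_{k_0}\ge JD$. Then
$$
k-k_0\le\nu+12N^2(\log_2\lambda)^2 .
$$
\end{lemma}
\begin{proof}
Let $\ell=\log_2\lambda$. By \eqref{eq:size}, every input $w$ listed up to sample $k$ satisfies $\|Bw\|\le\Lambda_k$.

In the exact case, $\Delta_{k_0}\ge\epsilon_{k_0}^N\ge(D/R)^N$, $\Delta_k\le\Lambda_k^N$ and $R\le\lambda^N$. So \eqref{eq:det} gives $k-k_0\le N(N+1)\ell$, which suffices.

Consider the general case and $k_0\le j\le k$. Then $\theta\Lambda_j\ge4NRD$, so $\epsilon_j\ge D/2$, and \eqref{eq:pred} shows that $p\in\cA_j$ whenever
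\begin{equation}\label{eq:suff}
f_j(p)\le R,\qquad\|Bp\|\le RD,\qquad\|p\|\le\omega_j .
\end{equation}
Let $\mu_j$ be the largest of $\Lambda_k$ and the norms $\|w_i\|$, $k_s\le i<j$. Then $\mu_j\le\kappa\Lambda_k$. Since $\|y_i\|\le2\Lambda_k$, we have $\omega_j\le3\gamma\mu_j$. By \eqref{eq:probe}, $\mu_{j+1}\le12\gamma\mu_j$ for $j<k$. Moreover,
\begin{equation}\label{eq:omega}
\tfrac12\gamma\mu_j\le\omega_j\le\tfrac32\gamma\mu_j\quad\text{if }\mu_j\ge4\Lambda_k .
\end{equation}

\emph{Step 1: the volume keeps up with the norm.} Let $\bar\Delta_j$ be the largest absolute determinant of $N$ vectors in
$$
\cT_j=\{w:\|Bw\|\le\Lambda_k,\ \|w\|\le\mu_j\},
$$
and let $\Phi_j=\bar\Delta_j/\Delta_j$. The listed inputs lie in $\cT_j$, so $\Phi_j\ge1$. For $j'\ge j$ we have $\bar\Delta_{j'}\le(\mu_{j'}/\mu_j)^N\bar\Delta_j$.

Let $j<k$. If $F_j=R$, then \eqref{eq:det} and $R/3=(12\gamma)^N$ give $\Phi_{j+1}\le\Phi_j$.

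Suppose instead that $F_j<R$, and let $p\in\lambda^{-1}\cT_j$. Then $\|Bp\|\le D$. Also $\|p\|\le\omega_j$: this follows from \eqref{eq:omega} if $\mu_j\ge4\Lambda_k$, and from $\|p\|\le4D\le\theta\Lambda_j$ otherwise. If $f_j(p)\ge R$, a multiple of $p$ would satisfy \eqref{eq:suff} with $f_j=R$, which is excluded. Hence $f_j\le\lambda R$ on $\cT_j$. Hadamard's inequality gives $\Phi_j\le(\sqrt N\lambda R)^N\le\lambda^{2N}$, and then $\Phi_{j+1}\le(12\gamma)^N\Phi_j\le\lambda^{3N}$.

Let $k_1$ be the first $j\in[k_0,k)$ with $F_j<R$, or $k_1=k$ if there is none. We have shown that
\begin{equation}\label{eq:gap}
\Phi_j\le\lambda^{3N}\qquad(k_1\le j<k).
\end{equation}
Before $k_1$, each sample multiplies $\Delta_j$ by at least $(12\gamma)^N$. Since $\Delta_{k_0}\ge(D/2)^N$ and $\Delta_{k_1}\le\mu_{k_1}^N$,
\begin{equation}\label{eq:first}
\mu_{k_1}\ge(12\gamma)^{k_1-k_0}D/2 .
\end{equation}

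\emph{Step 2: the norm grows at almost every later sample.} Let $Z_j$ be the largest absolute determinant of $N$ vectors among $D\ee_1,\dots,D\ee_N$ and $Bw_i$, $k_s\le i<j$. It is nondecreasing and lies in $[D^N,\Lambda_k^N]$. We can therefore split $[k_1,k)$ into at most $N\ell+1$ intervals such that $Z_j<2Z_a$ on each, where $a$ is the first sample of the interval.

Let $j$ belong to such an interval, with $\mu_j\ge4N\mu_a$. Choose $i<j$ with $\|w_i\|=\mu_j$. By Cramer's rule, $Bw_i$ is a combination of the vectors that attain $Z_a$, with coefficients of modulus at most $2$. Each of these vectors is either some $D\ee_l$ or the image under $B$ of an input applied before $a$. Subtract from $w_i$ the corresponding combination of those inputs. The result $\tilde w$ satisfies
$$
\|B\tilde w\|\le2ND,\quad f_j(\tilde w)\le3N,\quad\|\tilde w\|\ge\mu_j/2 .
$$
By \eqref{eq:omega}, $\omega_j/\|\tilde w\|\le3\gamma$. Since $9N\gamma\le R$, the vector $\omega_j\tilde w/\|\tilde w\|$ satisfies \eqref{eq:suff}. Thus \eqref{eq:choice} gives
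\begin{equation}\label{eq:good}
\mu_{j+1}\ge\omega_j/3\ge(\gamma/6)\mu_j .
\end{equation}

The other samples of the interval have $\mu_j<4N\mu_a$. For these, \eqref{eq:det} and \eqref{eq:gap} give
$$
2^{j-a}\le\Delta_j/\Delta_a\le(4N)^N\Phi_a\le\lambda^{4N}.
$$
Hence \eqref{eq:good} fails at no more than $(N\ell+1)(4N\ell+1)\le10N^2\ell^2$ samples of $[k_1,k)$.

\emph{Step 3: counting.} Let $s$ be the number of samples of $[k_1,k)$ at which \eqref{eq:good} holds. By \eqref{eq:first},
$$
(\gamma/6)^{s+k_1-k_0}D/2\le\mu_k\le\kappa\lambda D .
$$
As $\gamma/6\ge2$, this gives $s+k_1-k_0\le\nu+\ell+1$. Adding the exceptional samples proves the lemma.
\end{proof}

We can now bound the error of the whole scheme.

\begin{proposition}\label{prop:upper}
There is a constant $C$, depending only on $N$ and $\theta$, such that the following holds under Assumption~\ref{ass:loop}. Let
\begin{equation}\label{eq:Gamma}
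\Gamma=\frac1{2(1-10\theta)}\Big(\frac{\ln\kappa}{\ln(\gamma/6)}+C\sqrt A\Big)^2,
\end{equation}
where $A=NR$. If $B=I$ in all cycles, one may instead take $\kappa=1$ and $A=\gamma$. Then:
\begin{itemize}
\item[(i)] $\|x(t)\|\le\Gamma D$ for all $t$, and $\|\dot x(t)\|$ and $\|Bw_k\|$ never exceed $10\Gamma D$;
\item[(ii)] each identification stage lasts at most $T_0=N\log_2(\kappa R\Gamma D/\rho_0)$ periods, and there are at most $\log_2(2D/\rho_0)$ violations in total;
\item[(iii)] $\|x(t)\|\le(1+\theta)D$ in each regulation stage after its first four periods.
\end{itemize}
\end{proposition}
\begin{proof}
In an identification stage, let $x^0$ solve $\ddot x^0=\delta$ from the state at $k_s$, and let $v^0=\dot x^0$. By \eqref{eq:probe},
\begin{equation}\label{eq:split}
\begin{aligned}
x_j&=x^0_j+\tfrac12B(p_{j-1}+p_{j-2}),\\
v_j&=v^0_j+B(p_{j-1}-p_{j-2}).
\end{aligned}
\end{equation}
Take $k,k_0,\lambda$ as in Lemma~\ref{lem:time}. Since $\Lambda_{k_s}\le2KD$, we have $k_0>k_s$. For $k_s\le j<k_0$, \eqref{eq:size} and \eqref{eq:split} give $\|x^0_j\|\le2JD$.

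We claim that $\|v^0_{k_0-1}\|\le4\sqrt JD$. Let $i=\lceil2\sqrt J\rceil$. If $k_0-1-k_s\ge i$, Taylor's formula over the preceding $i$ periods bounds this velocity by $4JD/i+iD/2$. Otherwise it is at most $(L+2\sqrt J)D$. Both bounds imply the claim.

Integrating $\ddot x^0=\delta$ from $k_0-1$, we find, for $k_0\le j\le k$,
$$
\|x^0_j\|+\|v^0_j\|\le\tfrac12D\big(k-k_0+6\sqrt J\big)^2 .
$$
The probe terms in \eqref{eq:split} contribute at most $3(2\theta\Lambda_k+AD)\le7\theta\Lambda_k$ to $V_j$. Moreover, $\Lambda_k=V_j$ for one of these $j$. Lemma~\ref{lem:time} therefore yields
$$
\sqrt{2(1-7\theta)\lambda}\le\nu+12N^2(\log_2\lambda)^2+6\sqrt J .
$$
Now $12N^2(\log_2\lambda)^2\le\theta\sqrt\lambda+C_1$ and $J\le C_1A$, with $C_1=C_1(N,\theta)$. Hence
$$
\Lambda_k\le\frac{(\nu+C_2\sqrt A)^2}{2(1-9\theta)}\,D
$$
for some $C_2=C_2(N,\theta)$. If $C_2$ is large enough, this also holds when $\Lambda_k<JD$.

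Between two samples, $x$ differs from its linear interpolant by at most $\frac18\sup\|\ddot x\|$. During identification this is at most $\theta\Lambda_k+AD$. Together with \eqref{eq:size} and Lemma~\ref{lem:reg}, this proves (i) and (iii) for large $C$. It also gives $\|Bw_k\|\le\Gamma D$ during identification.

Consequently $(\rho_0/R)^N\le\Delta_k\le(\kappa\Gamma D)^N$, and \eqref{eq:det} bounds the length of the stage. Each violation doubles $\rho$, which never exceeds $2D$. This proves (ii).
\end{proof}

\section{The Price of Unknown Bounds}\label{sec:price}

In this section $\kappa=1/(1-\alpha)$. The lower bounds rest on one observation. If $\ddot x$ is constant on $[k,k+1)$, it equals $4\big(x(k)-2x(k+\frac12)+x(k+1)\big)$. Hence
\begin{equation}\label{eq:16}
\|\ddot x\|\le16\sup_{[k,k+1]}\|x\| .
\end{equation}
Suppose the history up to sample $k$ can be produced by a pair $(B,\delta)$ in a class for which the controller guarantees $\|x\|\le E$. Continuing with $\delta=0$ shows that $\|Bw_k\|\le16E$.

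The first bound limits the growth of the norm of the inputs.

\begin{proposition}\label{prop:norm}
Let $\Gamma_\cC(0)\le G$ and $\theta>0$. Then
$$
\Gamma_\cC(\alpha)\ge\frac{k^2}{2(1+\theta)}
$$
for every integer $k\ge0$ with $(1+16G)^k\le\theta\kappa$.
\end{proposition}
\begin{proof}
Give the controller the samples of $x(t)=\frac12t^2\ee_1$. Let $w_j$ be its inputs, and put $D_0=1$ and $D_k=1+\max_{j<k}\|w_j\|$. The history up to $k$ is produced by $B=I$ and $\delta=\ee_1-w_j$, for which $\|\delta\|\le D_k$. Hence $\|w_k\|\le16GD_k$, and $D_k\le(1+16G)^k$ by induction.

The same history is produced by $B=I/\kappa$ and $\delta=\ee_1-w_j/\kappa$. For the stated $k$ this disturbance has norm at most $1+\theta$, while $\|x(k)\|=k^2/2$.
\end{proof}

The second bound limits the growth of the volume. We must prevent the controller from acting along $\ee_1$ until it has explored all $N$ directions, while keeping the inertia symmetric and positive definite. The following lemma allows this.

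\begin{lemma}\label{lem:hide}
Let $S$ be symmetric with $I\preceq S\preceq\beta I$, and let $0<\iota\le1$. Let $\cU$ be a subspace of dimension at most $N-2$, and $u\perp\cU$ a unit vector. Suppose $\|a\|\le2$ and $Sa\perp\cU$. Then there are a vector $a'$ and a symmetric $S'\succeq S$, equal to $S$ on $\cU$, such that
$$
\|a'-a\|\le2\iota,\quad\|S'\|\le33\beta^3/\iota^2,\quad S'a'\perp\cU+\mathbb Ru .
$$
\end{lemma}
\begin{proof}
Choose the sign of $u$ so that $u^TSa\le0$. Choose a unit vector $u'\perp\cU+\mathbb Ru$ with $a^Tu'\ge0$. Put
$$
\chi=\frac\iota{4\beta},\qquad g=u'+\chi u,\qquad s=-\frac{u^TSa}\chi .
$$
Then $0\le s\le8\beta^2/\iota$, $1\le\|g\|^2\le2$, and $Sa+sg\perp\cU+\mathbb Ru$.

If $s\le\iota$, take $S'=S$ and $a'=a+sS^{-1}g$. Otherwise take $a'=a+\iota S^{-1}g$, so that $g^Ta'\ge-2\chi+\iota/\beta=\iota/(2\beta)$, and set
$$
S'=S+\frac{s-\iota}{g^Ta'}\,gg^T .
$$
In both cases $S'a'=Sa+sg$, and the bounds follow. Since $g\perp\cU$, the matrices $S'$ and $S$ agree on $\cU$.
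\end{proof}

\begin{proposition}\label{prop:volume}
For fixed $N$, as $\alpha\to1$,
$$
\Gamma_{\rm known}(\alpha)\ge\Big(\tfrac18-o(1)\Big)\Big(\frac{N\ln\kappa}{\ln\ln\kappa}\Big)^2 .
$$
\end{proposition}
\begin{proof}
Fix $\theta\in(0,1/4)$. It suffices to consider controllers that guarantee $\|x\|\le E:=N^2\ln^2\kappa$ for $D=1$. Set
$$
\iota=\frac\theta{34NE},\qquad\beta_*=(6/\iota)^{3^N},\qquad\Theta=\frac{\theta\kappa}{\beta_*}.
$$
For large $\kappa$ we have $\beta_*\le\kappa/2$, and $\ln\Theta=(1-o(1))\ln\kappa$.

We construct a history, starting from $\cU=\{0\}$, $S=I$ and $a=\ee_1$. Call the input $w_k$ \emph{new} if its distance from $\cU$ exceeds $\Theta$. At the $N$-th new input we stop. At each earlier new input we enlarge $\cU$ to $\cU+\mathbb Rw_k$ and update $S,a$ by Lemma~\ref{lem:hide}. Unless we have stopped, we then prescribe on $[k,k+1)$ the acceleration
$$
\ddot x=(1-2\theta)\ee_1+b_k,\qquad b_k=\kappa^{-1}S\Pi w_k,
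$$
where $\Pi$ is the orthogonal projection onto the current $\cU$. Each update at most cubes $6\beta/\iota$. Thus, throughout the construction,
$$
I\preceq S\preceq\beta_*I,\qquad\|a-\ee_1\|\le2N\iota,\qquad Sa\perp\cU .
$$

Later updates do not change $S$ on earlier subspaces. Hence the current matrix $B=S/\kappa$ satisfies $\|Bw_j-b_j\|\le\beta_*\Theta/\kappa=\theta$ for all past $j$. Its spectrum lies in $[1/\kappa,1/2]$, so $\|I-B\|\le\alpha$, and it produces the history with $\|\delta\|\le1-\theta$.

By \eqref{eq:16}, $\|b_k\|\le17E$. Since $a^Tb_k=0$ when $b_k$ is defined, $|\ee_1^Tb_k|\le34N\iota E=\theta$. Therefore $\ee_1^T\ddot x\ge1-3\theta$. As $x$ is bounded, the construction stops at some sample $m$, and
\begin{equation}\label{eq:fall}
\|x(m)\|\ge(1-3\theta)m^2/2 .
\end{equation}

It remains to bound $m$ from below. Let $P_k=I+\sum_{j<k}w_jw_j^T$. For $k\le m$ with $w_k\ne0$, put
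$$
\zeta=\theta P_k^{-1}w_k\big/\sqrt{w_k^TP_k^{-1}w_k}.
$$
Since $\zeta^TP_k\zeta=\theta^2$, we have $\|\zeta\|\le\theta$ and $|\zeta^Tw_j|\le\theta$ for $j<k$. So $B'=B+\zeta\zeta^T/\|\zeta\|$ has spectrum in $[1/\kappa,1]$ and produces the history up to $k$ with $\|\delta\|\le1$. Both $\|Bw_k\|$ and $\|B'w_k\|$ are then at most $16E$, which gives $|\zeta^Tw_k|\le32E$. Thus
$$
\frac{\det P_{k+1}}{\det P_k}=1+w_k^TP_k^{-1}w_k\le(33E/\theta)^2 .
$$
Each of the $N$ new inputs is farther than $\Theta$ from the span of the preceding ones, so $\det P_{m+1}\ge\Theta^{2N}$. We conclude that
$$
m+1\ge\frac{N\ln\Theta}{\ln(33E/\theta)}=(1-o(1))\frac{N\ln\kappa}{2\ln\ln\kappa}.
$$
Substitute this in \eqref{eq:fall} and let $\theta\to0$.
\end{proof}

The two lower bounds together match Proposition~\ref{prop:upper}.

\begin{theorem}\label{thm:main}
Fix $N\ge1$ and consider the loop \eqref{eq:loop}. As $G\to\infty$ and $\kappa=1/(1-\alpha)\to\infty$, at arbitrary relative rates,
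$$
\Gamma^*(G,\alpha)=\Big(\tfrac12+o(1)\Big)\max\Big\{\frac{\ln\kappa}{\ln G},\frac{N\ln\kappa}{2\ln\ln\kappa}\Big\}^2 .
$$
\end{theorem}
\begin{proof}
Since $\Gamma^*\ge\Gamma_{\rm known}$, the lower bound follows from Propositions~\ref{prop:norm} and~\ref{prop:volume}. The rounding of $k$ in Proposition~\ref{prop:norm} is negligible because the maximum tends to infinity.

For the upper bound, fix $\theta$ and use the controller of Section~\ref{sec:control} with $\rho_0=1$ and $H=2$. The exact case of Proposition~\ref{prop:upper} gives $\Gamma_\cC(0)\le C^2\gamma$. Choose
$$
\gamma=\min\big\{G/C^2,\ (\ln\kappa)^{(2-\theta)/N}\big\},
$$
which eventually exceeds $12N$. Then $\Gamma_\cC(0)\le G$, and
$$
\nu=(1+o(1))\max\Big\{\frac{\ln\kappa}{\ln G},\frac{N\ln\kappa}{(2-\theta)\ln\ln\kappa}\Big\}.
$$
Moreover, $\sqrt{NR}=O((\ln\kappa)^{1-\theta/2})=o(\nu)$. Apply the general case of \eqref{eq:Gamma} and let $\theta\to0$.
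\end{proof}

We now compare a controller that is given the bounds with one that has to serve for all of them.

\begin{corollary}\label{cor:price}
Fix $N\ge1$.
\begin{itemize}
\item[(i)] $\Gamma_{\rm known}(\alpha)=(\frac18+o(1))(N\ln\kappa/\ln\ln\kappa)^2$ as $\alpha\to1$.
\item[(ii)] For every fixed controller there is $c>0$ such that $\Gamma_\cC(\alpha)\ge c(\ln\ln\kappa)^2\,\Gamma_{\rm known}(\alpha)$ for $\alpha$ near $1$. The controller of Section~\ref{sec:control}, with fixed parameters and $\rho_0\le1$, attains this order.
\item[(iii)] As $G\to\infty$,
$$
\inf_{\Gamma_\cC(0)\le G}\ \limsup_{\alpha\to1}\frac{\Gamma_\cC(\alpha)}{\ln^2\kappa}=\frac{1+o(1)}{2\ln^2G}.
$$
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:volume} and Theorem~\ref{thm:main} with $G=\ln^2\kappa$. If $\Gamma_\cC(0)=\infty$, then $\Gamma_\cC(\alpha)=\infty$ for all $\alpha$. If $\Gamma_\cC(0)\le G$, Proposition~\ref{prop:norm} gives
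$$
\liminf_{\alpha\to1}\frac{\Gamma_\cC(\alpha)}{\ln^2\kappa}\ge\frac1{2\ln^2(1+16G)}.
$$
For our controller, \eqref{eq:Gamma} bounds the upper limit of this ratio by $1/\big(2(1-10\theta)\ln^2(\gamma/6)\big)$. This proves (ii). Taking $\gamma=G/C^2$, then $G\to\infty$ and $\theta\to0$, proves (iii).
\end{proof}

Logarithmic growth cannot be reached by adapting a scalar gain. Consider the laws
\begin{equation}\label{eq:scalar}
w_k=-k_px_k-k_dv_k-\sigma_kz_k,\quad z_k=c_1x_k+c_2v_k,
\end{equation}
where $k_p,k_d\in[0,1]$, $c_1,c_2\ge0$, $c_1+c_2=1$, and $\sigma_k\in\mathbb R$ is chosen by any causal rule. Take the law of \cite{source} with PD gains and blocks of the Lyapunov matrix that are multiples of $I$. For small $h$ its sampled version has this form, with or without a boundary layer.

\begin{proposition}\label{prop:scalar}
Let $N\ge2$ and $B={\rm diag}(1/\kappa,1,\dots,1)$. For every law \eqref{eq:scalar} there is a disturbance with $\|\delta\|\le1$ such that $\limsup_{t\to\infty}\|x(t)\|\ge\sqrt\kappa/70$.
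\end{proposition}
\begin{proof}
On each period take $\delta=\frac12(\ee_1\pm\ee_2)$. The two resulting values of $\ee_2^Tz_{k+1}$ differ by $c_1/2+c_2\ge1/2$, so we can choose the sign to make $|\ee_2^Tz_{k+1}|\ge1/4$.

Suppose $\|x\|\le E$ for all large times. By \eqref{eq:16}, eventually $\|\ddot x\|\le16E$, and hence $\|v_k\|,\|z_k\|\le10E$. In particular $E\ge1/40$. The second coordinate of \eqref{eq:loop} gives $|\sigma_k|/4\le27E+1/2\le47E$. Thus $\|w_k\|\le11E+1880E^2\le2320E^2$. The first coordinate of the velocity can stay bounded only if $2320E^2\ge\kappa/2$.
\end{proof}

\section{Manipulators with Black-Box Models}\label{sec:black}

We return to \eqref{eq:plant} and to physical time. An inertia matrix extracted from a black-box torque model need not be symmetric or positive definite, and we require neither property.

\begin{assumption}\label{ass:reg}
The maps $M,n,\widehat M,\widehat n$ are locally Lipschitz, and $d$ is measurable and bounded. The signals $q_d,\dot q_d,\ddot q_d$ are bounded, and $\ddot q_d$ is Lipschitz.
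\end{assumption}

\begin{assumption}\label{ass:model}
For some $\kappa\ge1$, not known to the controller, $M^{-1}(q)\widehat M(q)$ satisfies \eqref{eq:B} in a neighborhood of the closure of $r([0,\infty))$.
\end{assumption}

The rest of the mismatch matters only along $r$, through
$$
\eta=M^{-1}(r)\big[\widehat M(r)\ddot r+\widehat n(r,\dot r)-n(r,\dot r)+d\big]-\ddot r .
$$
This signal is bounded by Assumption~\ref{ass:reg}. No global bound on $\widehat n-n$ is needed.

\begin{theorem}\label{thm:robot}
Let Assumptions~\ref{ass:reg} and~\ref{ass:model} hold, and let $D>\sup_t\|\eta(t)\|$. Apply \eqref{eq:torque} with the controller of Section~\ref{sec:control}, using fixed $\theta,\gamma$ and
$$
\rho_0=h,\qquad H=\lceil h^{-1/2}\rceil .
$$
There is $h_0>0$, depending on all these data and on the initial state, such that for $h<h_0$ the solution exists for all $t\ge0$ and
$$
\|q(t)-r(t)\|\le\Gamma Dh^2,
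$$
with $\Gamma$ as in \eqref{eq:Gamma}. If $\widehat M=M$, one may take $\Gamma=C^2\gamma$. Moreover, in every time interval of unit length,
$$
\|q(t)-r(t)\|\le(1+\theta)Dh^2
$$
outside a set of measure $O(\sqrt h\ln(1/h))$.
\end{theorem}
\begin{proof}
Let $t_*\le\infty$ be the first time at which $\|q-r\|+\|\dot q-\dot r\|$ reaches $\sqrt h$. Before $t_*$, the state lies in a fixed compact set, and Assumption~\ref{ass:model} applies to $q$ if $h$ is small. On the $k$-th period,
$$
\ddot q-\ddot r=M^{-1}(q(t))\widehat M(q_k)w_k+\eta(t)+O(\sqrt h).
$$
In each cycle let $B$ be the value of $M^{-1}\widehat M$ at its first sample. After rescaling, \eqref{eq:loop} holds with
$$
\delta=\eta+O(\sqrt h)+\big[M^{-1}(q(t))\widehat M(q_k)B^{-1}-I\big]Bw_k .
$$

We show by induction on $k$ that $\|\delta\|\le D$ before $t_*$. Suppose this holds up to sample $k$. The controller is causal, so we can apply Proposition~\ref{prop:upper} to this history continued with $\delta=0$ and the current $B$. It gives $\|Bw_k\|\le10\Gamma D$. It also shows that the current cycle began at most $T_0+H$ periods earlier, where $T_0=O(\ln(1/h))$. Since $\dot q$ is bounded, the bracket above is $O(h(T_0+H))=O(\sqrt h)$. On the next period, therefore,
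\begin{equation}\label{eq:delta}
\|\delta\|\le\sup\|\eta\|+O\big(\sqrt h\,(1+\Gamma D)\big),
\end{equation}
with constants independent of $k$. This is at most $D$ for small $h$, which completes the induction.

Proposition~\ref{prop:upper} now gives $\|q-r\|\le\Gamma Dh^2$ and $\|\dot q-\dot r\|\le10\Gamma Dh$ before $t_*$. Their sum is below $\sqrt h$ for small $h$, so $t_*=\infty$. If $\widehat M=M$, then $B=I$ in all cycles and the exact case applies.

By part (ii) of Proposition~\ref{prop:upper}, a unit interval meets at most $2+1/(hH)+\log_2(2D/h)=O(h^{-1/2})$ cycles. By part (iii), each of them contributes at most $h(T_0+4)$ to the exceptional set.
\end{proof}

Assumption~\ref{ass:model} still contains prior knowledge, namely that the model does not overestimate the inertia by more than a factor of two. This too can be removed, at a logarithmic cost in $h$.

\begin{corollary}\label{cor:free}
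Let the plant and the reference satisfy Assumption~\ref{ass:reg}, and let
$$
D>\sup_t\big\|\ddot r+M^{-1}(r)\big(n(r,\dot r)-d\big)\big\| .
$$
Use the controller of Theorem~\ref{thm:robot} with $\widehat M=hI$ and $\widehat n=0$. Then $\sup_t\|q-r\|=O(h^2\ln^2(1/h))$ as $h\to0$, and the last assertion of Theorem~\ref{thm:robot} remains valid.
\end{corollary}
\begin{proof}
For small $h$, Assumption~\ref{ass:model} holds with $\kappa=O(1/h)$, and $D-\sup\|\eta\|$ is bounded below by a positive constant. Hence $\Gamma=O(\ln^2(1/h))$ and $T_0=O(\ln(1/h))$. The factor $h$ cancels in $\widehat M(q_k)B^{-1}$, so \eqref{eq:delta} holds with constants independent of $h$. Since $\sqrt h\,\Gamma\to0$, the proof of Theorem~\ref{thm:robot} applies unchanged.
\end{proof}

\section{Conclusions}\label{sec:end}

For deterministic digital controllers, we determined the asymptotically exact trade-off between accuracy with an exact inertia model and accuracy with a poor one. Not knowing $\alpha$ and $D$ costs a factor of order $(\ln\ln\kappa)^2$ in the worst-case peak error. The comparable performance observed in \cite{source} is thus nearly attainable in the worst case, but not within a constant factor, and for $N\ge2$ not by the scalar-gain laws \eqref{eq:scalar}.

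The controller was built to attain these limits. Its constants are very conservative, it uses strong probing inputs, and we have not evaluated it numerically. The corresponding trade-offs under torque limits and for randomized controllers are not addressed here.

\end{document}
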